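\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\var}{\textup{var}}
\newcommand{\cov}{\textup{cov}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bOne}{\boldsymbol{1}_m}
\newcommand{\bZero}{\boldsymbol{0}_m}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\im}{\mathrm{i}}

\title{A short proof of the central limit theorem for bipartite experiments}
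\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bipartite experiment, each outcome may respond to the treatments of several randomized units. \citet{lu2025} proved that the H\'ajek estimator of the total treatment effect is asymptotically normal when the bipartite graph is sparse. However, their proof expands the estimator into a random polynomial and counts overlapping quadruples of monomials, and the alternative routes through dependency graphs rest on cumulant bounds or Stein's method. We make three contributions. First, we give a short, self-contained proof that uses none of these tools. It relies on one observation: revealing a treatment changes the conditional mean of the linearized estimator only through the adjacent outcome units. Second, the same proof weakens the variance condition by a factor of $m^{1/2}$, where $m$ is the number of randomized units, and the resulting rate is the best possible. Third, by changing one step, we remove the assumption that each randomized unit overlaps with boundedly many others.
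\end{abstract}

\section{Introduction to limit theorems for bipartite experiments}\label{sec::intro}

A bipartite experiment assigns treatments to $m$ intervention units and records the outcomes of $n$ outcome units. A known bipartite graph specifies which treatments can affect which outcomes \citep{zigler2021}. Two outcome units with a common neighbor make dependent contributions to any weighting estimator, so the classical central limit theorem does not apply. \citet{lu2025} studied the H\'ajek estimator of the total treatment effect in this setting, under Bernoulli randomization and without an outcome model. Their main result, Theorem 3.2 of that paper, is its asymptotic normality.

The literature offers three routes to results of this kind. \citet{lu2025} expand the linearized estimator as a polynomial in the centered treatments, and verify the conditions of a martingale central limit theorem by counting quadruples of monomials. A second route is Stein's method for dependency graphs \citep{ross2011}, which \citet{harshaw2023} and \citet{kurennoy2026} applied to other estimators in bipartite experiments. A third is the dependency graph criterion of \citet{janson1988}, used under network interference by \citet{wang2026}.

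Each route has a cost. The first needs lengthy combinatorics. The second needs estimates for Stein's equation, and when applied directly to the outcome units it does not cover all the variances that \citet{lu2025} allow. The third covers them, and is the shortest derivation by citation that we know. The work then lies inside the cited criterion, whose proof bounds cumulants of all orders and uses Marcinkiewicz's theorem. Remark~\ref{rmk::compare} gives the rates.

Our contributions are as follows. First, we prove the theorem using only conditional expectations, Chebyshev's inequality, and the textbook martingale central limit theorem, whose short proof we include. We use the same martingale as \citet{lu2025} but never compute its increments. It suffices to know that they are small and that each depends on few treatments, and both facts can be read off the graph. Second, we compare the fourth moments of the increments with their second moments, which gives the optimal variance condition with no extra work. Third, we show that one of the sparsity assumptions is unnecessary.

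The techniques are classical, and what is new here is their application to this theorem. Revealing independent inputs one at a time is a standard method for local statistics \citep[e.g.,][]{penrose2001}. The closest argument that we know is that of \citet{janson2021}, who used the Doob martingale to prove a central limit theorem for sequences with finite-range dependence. In causal inference, \citet[Appendix B]{loomba2026} state a central limit theorem for Bernoulli designs under conditions on the Doob increments. The form of the martingale theorem that we use, and its proof, are due to \citet{mcleish1974}. Our third contribution uses the inequality of \citet{efron1981}, in the spirit of the second-order Poincar\'e inequalities of \citet{chatterjee2009}.

Throughout, $[K]=\{1,\ldots,K\}$, $\ind\{\cdot\}$ is an indicator, and $\bOne$ and $\bZero$ are the constant vectors of ones and zeros. Limits and the symbols $O$, $o$, $O_P$, $o_P$, and $\asymp$ refer to a sequence of finite populations with $m\to\infty$. We usually suppress the index $m$.

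\section{Setup: bipartite graph, potential outcomes, and randomization}\label{sec::setup}

We keep the setting of \citet{lu2025} and their numbering of the assumptions. Let $\cG_{+i}\subset[m]$ be the set of neighbors of outcome unit $i$, and let $\cG_{k+}\subset[n]$ be the set of neighbors of intervention unit $k$. The graph has at least one edge, and its maximum degrees on the two sides are
\[
S=\max_{i\in[n]}|\cG_{+i}|,\qquad D=\max_{k\in[m]}|\cG_{k+}|.
\]
Outcome unit $i$ has fixed potential outcomes $Y_i(\bz)$ for $\bz\in\{0,1\}^m$. We observe $Y_i=Y_i(\bZ)$, where $\bZ=(Z_1,\ldots,Z_m)$ is the random assignment. The total treatment effect is $\tau=\mu_1-\mu_0$, with $\mu_1=n^{-1}\sum_{i}Y_i(\bOne)$ and $\mu_0=n^{-1}\sum_{i}Y_i(\bZero)$.

\begin{assumption}\label{assump::local}
$Y_i(\bz)$ depends on $\bz$ only through $(z_k:k\in\cG_{+i})$.
\end{assumption}

\begin{assumption}\label{assump::design}
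$Z_1,\ldots,Z_m$ are independent $\textup{Bernoulli}(p)$ variables, with $p\in(0,1)$ fixed.
\end{assumption}

\begin{assumption}\label{assump::bounded}
$\max_{i,\bz}|Y_i(\bz)|=O(1)$.
\end{assumption}

\begin{assumption}\label{assump::degree}
$S=O(1)$ and $D=o(n)$.
\end{assumption}

\begin{assumption}\label{assump::sparse}
Each intervention unit shares an outcome unit with at most $B$ other intervention units, where $B$ is a constant.
\end{assumption}

Assumptions~\ref{assump::local} and~\ref{assump::design} describe the interference and the design. Assumptions~\ref{assump::bounded} and~\ref{assump::degree} keep the weighted outcomes bounded and limit the influence of any one treatment. Assumption~\ref{assump::sparse} enters only one step of the proof, and Section~\ref{sec::dense} removes it.

\section{The H\'ajek estimator and its limiting distribution}\label{sec::main}

\subsection{Point estimator and asymptotic variance}

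Define the inverse probability weights and the weighted means
\[
w_{1i}=\prod_{k\in\cG_{+i}}\frac{Z_k}{p},\qquad
w_{0i}=\prod_{k\in\cG_{+i}}\frac{1-Z_k}{1-p},\qquad
\hat\mu_z=\frac{\sum_{i=1}^n w_{zi}Y_i}{\sum_{i=1}^n w_{zi}}\quad(z=0,1).
\]
An empty product equals $1$, and $\hat\mu_z$ may be defined arbitrarily when its denominator is zero. The H\'ajek estimator is $\hat\tau=\hat\mu_1-\hat\mu_0$.

Let $\tilde\bY_1$ and $\tilde\bY_0$ be the vectors with entries $\tilde Y_{1i}=Y_i(\bOne)-\mu_1$ and $\tilde Y_{0i}=Y_i(\bZero)-\mu_0$. With $\theta_{ij}=|\cG_{+i}\cap\cG_{+j}|$, set
\[
(\Lambda_1)_{ij}=p^{-\theta_{ij}}-1,\qquad
(\Lambda_0)_{ij}=(1-p)^{-\theta_{ij}}-1,\qquad
(\Lambda_\tau)_{ij}=\ind\{\theta_{ij}>0\},
\]
and
\[
v_n=n^{-2}\left(\tilde\bY_1^\top\Lambda_1\tilde\bY_1+\tilde\bY_0^\top\Lambda_0\tilde\bY_0+2\tilde\bY_1^\top\Lambda_\tau\tilde\bY_0\right).
\]

\subsection{Asymptotic normality of $\hat\tau$}

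\begin{theorem}[Asymptotic normality]\label{thm::main}
Suppose that Assumptions~\ref{assump::local}--\ref{assump::sparse} hold and
\begin{equation}\label{eqn::condition}
(D/n)^{-2}\,v_n\to\infty.
\end{equation}
Then $v_n^{-1/2}(\hat\tau-\tau)\to\cN(0,1)$ in distribution.
\end{theorem}

Theorem 3.2 of \citet{lu2025} has the same conclusion under the stronger condition $m^{-1/2}(D/n)^{-2}v_n\to\infty$, so it is a special case of Theorem~\ref{thm::main}.

The supplementary material gives the complete proof, which runs as follows. Up to an error of $O_P(D/n)$, the difference $\hat\tau-\tau$ is a sum with variance $v_n$ that has one term of size $O(1/n)$ for each outcome unit. Reveal the treatments in order, and let $\Delta_k$ be the change in the conditional mean of this sum when $Z_k$ is revealed. Only the neighbors of $k$ contribute, so $|\Delta_k|=O(D/n)$, and $\Delta_k$ is independent of $\Delta_\ell$ for all but $(B+1)^2$ indices $\ell$. Hence
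\[
\var\Big(\sum_{k}\Delta_k^2\Big)\le(B+1)^2\sum_kE(\Delta_k^4)=O\{(D/n)^2v_n\}=o(v_n^2),
\]
and the martingale central limit theorem applies.

The next example shows that no constant lower bound on $(D/n)^{-2}v_n$ can replace~\eqref{eqn::condition}.

\begin{example}[Cluster randomization with few informative clusters]\label{eg::sharp}
Take $m$ disjoint clusters of any common size $D$, so that $n=mD$, and let $p=1/2$. Fix an integer $r\ge1$. Let every potential outcome in cluster $k$ equal $(-1)^k$ if $k\le2r$, and $0$ otherwise. Assumptions~\ref{assump::local}--\ref{assump::sparse} hold, $\tau=0$, and $v_n=8r/m^2=8r(D/n)^2$. The fraction of treated clusters tends to $1/2$ in probability, so
\[
v_n^{-1/2}(\hat\tau-\tau)=(2r)^{-1/2}\sum_{k=1}^{2r}(-1)^k(2Z_k-1)+o_P(1).
\]
The limit is discrete, however large $r$ is.
\end{example}

\begin{remark}[Comparison with dependency graph criteria]\label{rmk::compare}
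The linearized estimator has at most $mD$ nonconstant terms. Each has size $O(1/n)$ and shares a treatment with $O(D)$ others. From these three bounds, Theorem 2 of \citet{janson1988} gives normality, without Assumption~\ref{assump::sparse}, if $m^{-2/q}(D/n)^{-2}v_n\to\infty$ for some fixed integer $q\ge3$. The case $q=4$ is the condition of \citet{lu2025}. From the same bounds, Theorem 3.6 of \citet{ross2011} gives only the case $q=3$. Under Assumption~\ref{assump::sparse}, the latter theorem does reach~\eqref{eqn::condition} if it is applied to the orthogonal monomials instead, but that route needs both the polynomial expansion and Stein's method. Our proofs use neither criterion.
\end{remark}

\section{Asymptotic normality with unbounded overlap}\label{sec::dense}

\citet{lu2025} remarked that their argument tolerates some polynomial growth of $B$. In fact, no restriction on $B$ is needed, even under the weaker condition~\eqref{eqn::condition}.

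\begin{theorem}[Asymptotic normality without Assumption~\ref{assump::sparse}]\label{thm::dense}
If Assumptions~\ref{assump::local}--\ref{assump::degree} and condition~\eqref{eqn::condition} hold, then $v_n^{-1/2}(\hat\tau-\tau)\to\cN(0,1)$ in distribution.
\end{theorem}

Only the bound on $\var(\sum_k\Delta_k^2)$ changes. An increment may now depend on many treatments, but its total sensitivity to them is still $O(D/n)$, and this is enough.

\begin{example}[Dyadic outcomes]
Let the outcome units be the $n=m(m-1)/2$ pairs of intervention units, each linked to its two members. Every two intervention units overlap, so Assumption~\ref{assump::sparse} fails. Here $S=2$ and $D/n=2/m$, so~\eqref{eqn::condition} reads $m^2v_n\to\infty$. For instance, let $m$ be even, $p=1/2$, and all potential outcomes of the pair $\{k,\ell\}$ equal $(-1)^k+(-1)^\ell$. Then $v_n=4m(m-2)^2/n^2\asymp m^{-1}$, and Theorem~\ref{thm::dense} applies.
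\end{example}

\section{Discussion}\label{sec::discussion}

We have derived the central limit theorem for bipartite experiments from the locality of the martingale increments. Outside the formula for $v_n$, the design enters only through the independence of the treatments and the fact that the weights are bounded with mean one. Both theorems therefore hold, with the same proofs, for unequal probabilities $p_k$ bounded away from $0$ and $1$, an extension raised by \citet{lu2025}. One uses $p_k$ in the weights, and replaces $p^{-\theta_{ij}}$ and $(1-p)^{-\theta_{ij}}$ by the products of $p_k^{-1}$ and $(1-p_k)^{-1}$ over $k\in\cG_{+i}\cap\cG_{+j}$.

Two questions lie outside this paper. First, we have not examined the variance estimator or the data-dependent covariate adjustment of \citet{lu2025} under the weaker hypotheses. Second, under complete randomization, revealing one treatment changes the conditional distribution of all the others, so the increments are no longer local.

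\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}
\LARGE\bfseries Supplementary Material
\end{center}

Section~\ref{sec::clt} proves a central limit theorem for sums of local functions of independent variables. Section~\ref{sec::proofs} deduces Theorem~\ref{thm::main} from it, and then supplies the one change needed for Theorem~\ref{thm::dense}.

\section{A central limit theorem for local sums}\label{sec::clt}

\subsection{Local sums and their increments}

In this section, $Z_1,\ldots,Z_m$ are arbitrary independent random variables. Write $E_k=E(\,\cdot\mid Z_1,\ldots,Z_k)$, with $E_0=E$.

\begin{definition}[Local sum]
A local sum with bound $b$ is a statistic $\Gamma=\sum_{i=1}^n\xi_i$ in which each $\xi_i$ is a function of $(Z_\ell:\ell\in\cG_{+i})$ with $|\xi_i|\le b$. For such a statistic, set
\[
\sigma^2=\var(\Gamma),\qquad \Delta_k=E_k\Gamma-E_{k-1}\Gamma,\qquad Q=\sum_{k=1}^m\Delta_k^2 .
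\]
\end{definition}

The $\Delta_k$ are martingale differences with sum $\Gamma-E(\Gamma)$. They are orthogonal, so $E(Q)=\sigma^2$.

\begin{lemma}[Locality of the increments]\label{lemma::local}
We have
\begin{equation}\label{eqn::increment}
\Delta_k=\sum_{i\in\cG_{k+}}(E_k\xi_i-E_{k-1}\xi_i),
\end{equation}
where the $i$th term is a function of $(Z_\ell:\ell\in\cG_{+i})$ bounded in absolute value by $2b$. Consequently, $|\Delta_k|\le2bD$ and $\sigma^2\le4b^2nSD$.
\end{lemma}

\begin{theorem}\label{thm::local}
If the graphs satisfy Assumption~\ref{assump::sparse}, $\sigma>0$, and $bD/\sigma\to0$, then $\{\Gamma-E(\Gamma)\}/\sigma\to\cN(0,1)$ in distribution.
\end{theorem}

The proof uses the martingale central limit theorem of \citet{mcleish1974}; see also \citet[Theorem 3.2]{hall1980}. We reproduce McLeish's argument in Section~\ref{sec::mcleish}.

\begin{proposition}[Martingale central limit theorem]\label{prop::mcleish}
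For each $m$, let $\Delta_1,\ldots,\Delta_m$ be any martingale differences, with $Q=\sum_k\Delta_k^2$ and $\sigma^2=E(Q)\in(0,\infty)$. If $\max_k|\Delta_k|/\sigma\to0$ and $Q/\sigma^2\to1$ in probability, then $\sum_k\Delta_k/\sigma\to\cN(0,1)$ in distribution.
\end{proposition}

\subsection{Proof of Lemma~\ref{lemma::local}}

By independence, $E_k$ acts by integrating out $Z_{k+1},\ldots,Z_m$. Thus $E_k\xi_i$ is again a function of $(Z_\ell:\ell\in\cG_{+i})$ bounded by $b$, and it equals $E_{k-1}\xi_i$ when $k\notin\cG_{+i}$. This gives~\eqref{eqn::increment} and $|\Delta_k|\le2b|\cG_{k+}|\le2bD$. The graph has at most $nS$ edges, so $\sigma^2=\sum_kE(\Delta_k^2)\le4b^2D\sum_k|\cG_{k+}|\le4b^2nSD$.
\qed

\subsection{Proof of Theorem~\ref{thm::local}}\label{sec::proof-local}

Let $N_k$ consist of $k$ and the intervention units that share an outcome unit with $k$, so that $|N_k|\le B+1$. By Lemma~\ref{lemma::local}, $\Delta_k$ is a function of $(Z_j:j\in N_k)$. Hence $\Delta_k$ and $\Delta_\ell$ are independent unless $N_k\cap N_\ell\ne\varnothing$. In that case $\ell\in\bigcup_{j\in N_k}N_j$, which leaves at most $(B+1)^2$ values of $\ell$ for each $k$. For these pairs, use $\cov(\Delta_k^2,\Delta_\ell^2)\le\{E(\Delta_k^4)+E(\Delta_\ell^4)\}/2$ to get
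\begin{equation}\label{eqn::varQ}
\var(Q)\le(B+1)^2\sum_{k=1}^mE(\Delta_k^4)\le(B+1)^2(2bD)^2\sigma^2=o(\sigma^4).
\end{equation}
By Chebyshev's inequality, $Q/\sigma^2\to1$ in probability. Also $\max_k|\Delta_k|/\sigma\le2bD/\sigma\to0$, so Proposition~\ref{prop::mcleish} applies.
\qed

\begin{remark}[Random polynomials]
The same argument proves the auxiliary Theorem A.1 of \citet{lu2025}, although we do not need it. There, $\Gamma$ is a multilinear polynomial of bounded degree in independent centered variables with bounded fourth moments. Its coefficients are at most $\bar a_m$ in absolute value, each variable occurs in boundedly many monomials, and $\sigma^2/(m^{1/2}\bar a_m^2)\to\infty$. Take the monomials as the $\xi_i$, so that $D$ and $B$ are bounded. Identity~\eqref{eqn::increment} and the first inequality in~\eqref{eqn::varQ} do not require bounded $\xi_i$. The identity gives $\sum_kE(\Delta_k^4)=O(m\bar a_m^4)=o(\sigma^4)$. Hence both $E(\max_k\Delta_k^4)$ and $\var(Q)$ are $o(\sigma^4)$, and Proposition~\ref{prop::mcleish} gives asymptotic normality.
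\end{remark}

\subsection{Proof of Proposition~\ref{prop::mcleish}}\label{sec::mcleish}

Rescale so that $\sigma=1$, and fix $t\in\mathbb R$. Put $Q_k=\sum_{j\le k}\Delta_j^2$ and
\[
\Pi_k=\prod_{j\le k}\big(1+\im t\Delta_j\ind\{Q_{j-1}\le2\}\big).
\]
In $|\Pi_k|^2$, apply $1+x\le e^x$ to all factors before the last one with a nonzero indicator. This gives $|\Pi_k|^2\le e^{2t^2}(1+t^2Q)$, so $\Pi_k$ is bounded in $L^2$, uniformly in $k$ and $m$. The $j$th indicator is known at time $j-1$, so $\Pi_k$ is a martingale and $E(\Pi_m)=1$.

With probability tending to one, $Q\le2$ and all the indicators equal $1$. Moreover, $1+\im x=\exp\{\im x+x^2/2+O(|x|^3)\}$ as $x\to0$, and $\sum_k|\Delta_k|^3\le Q\max_k|\Delta_k|=o_P(1)$. Therefore
\[
\Pi_m-\exp\Big(\im t\sum_{k}\Delta_k+t^2/2\Big)=o_P(1).
\]
This difference is bounded in $L^2$, so its mean tends to zero. Thus $E\{\exp(\im t\sum_k\Delta_k)\}\to e^{-t^2/2}$ for every $t$.
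\qed

\section{Proofs of the main results}\label{sec::proofs}

\subsection{Proof of Theorem~\ref{thm::main}}\label{sec::proof-main}

We linearize the estimator in Step I and apply Theorem~\ref{thm::local} in Step II.

\medskip
\noindent\textbf{Step I.} For $z=0,1$, let
\[
A_z=n^{-1}\sum_{i=1}^nw_{zi}\tilde Y_{zi},\qquad \bar w_z=n^{-1}\sum_{i=1}^nw_{zi}.
\]
The weights have mean $1$ and are at most $\{\min(p,1-p)\}^{-S}=O(1)$. Hence $A_z$ and $\bar w_z$ are local sums with bound $O(1/n)$ and with means $0$ and $1$, respectively. By Lemma~\ref{lemma::local}, their variances are $O(D/n)$, so $A_z$ and $\bar w_z-1$ are both $O_P\{(D/n)^{1/2}\}=o_P(1)$. In particular, $\bar w_z\ge1/2$ with probability tending to one. Assumption~\ref{assump::local} gives $w_{zi}(Y_i-\mu_z)=w_{zi}\tilde Y_{zi}$, so on that event
\[
\hat\mu_z-\mu_z=\frac{A_z}{\bar w_z}=A_z+\frac{A_z(1-\bar w_z)}{\bar w_z}=A_z+O_P(D/n).
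\]
By~\eqref{eqn::condition}, it follows that $\hat\tau-\tau=A_1-A_0+o_P(v_n^{1/2})$.

\medskip
\noindent\textbf{Step II.} Independence of the treatments gives
\[
E(w_{1i}w_{1j})=p^{-\theta_{ij}},\qquad E(w_{0i}w_{0j})=(1-p)^{-\theta_{ij}},\qquad E(w_{1i}w_{0j})=\ind\{\theta_{ij}=0\}.
\]
Subtracting $1$ shows that the corresponding covariances are $(\Lambda_1)_{ij}$, $(\Lambda_0)_{ij}$, and $-(\Lambda_\tau)_{ij}$. Thus $\Gamma=A_1-A_0$ is a local sum with mean $0$, variance $\sigma^2=v_n$, and bound $b=O(1/n)$. Condition~\eqref{eqn::condition} gives $bD/\sigma\to0$. Theorem~\ref{thm::local}, Step I, and Slutsky's theorem complete the proof.
\qed

\subsection{Proof of Theorem~\ref{thm::dense}}

Sections~\ref{sec::proof-local} and~\ref{sec::proof-main} use Assumption~\ref{assump::sparse} only to obtain $\var(Q)=o(\sigma^4)$ in~\eqref{eqn::varQ}. Since $S=O(1)$ and $bD/\sigma\to0$, it suffices to show that every local sum satisfies
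\begin{equation}\label{eqn::varQ2}
\var(Q)\le(8bSD)^2\sigma^2.
\end{equation}

Write $\|\cdot\|$ for the $L^2$ norm. For a function $F$ of $\bZ$, let $F^{(\ell)}$ be its value after $Z_\ell$ is replaced by an independent copy. Then $E_\ell Q-E_{\ell-1}Q=E_\ell(Q-Q^{(\ell)})$, so orthogonality and Jensen's inequality give
\begin{equation}\label{eqn::es}
\var(Q)\le\sum_{\ell=1}^m\|Q-Q^{(\ell)}\|^2.
\end{equation}
Up to a factor of $2$, this is the Efron--Stein inequality with its usual martingale proof \citep[Theorem 3.1]{boucheron2013}.

Let $H_{k\ell}=|\cG_{k+}\cap\cG_{\ell+}|$. This symmetric matrix has row sums $\sum_{i\in\cG_{k+}}|\cG_{+i}|\le SD$. Replacing $Z_\ell$ changes at most $H_{k\ell}$ terms of~\eqref{eqn::increment}, so $|\Delta_k-\Delta_k^{(\ell)}|\le4bH_{k\ell}$. Also, $\Delta_k^{(\ell)}$ has the same distribution as $\Delta_k$. Factoring each difference of squares and then applying the Cauchy--Schwarz inequality, we obtain
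\[
\|Q-Q^{(\ell)}\|^2\le\Big(\sum_{k=1}^m4bH_{k\ell}\cdot2\|\Delta_k\|\Big)^2\le64b^2SD\sum_{k=1}^mH_{k\ell}\|\Delta_k\|^2.
\]
Summing over $\ell$ and using~\eqref{eqn::es} and $\sum_k\|\Delta_k\|^2=\sigma^2$ proves~\eqref{eqn::varQ2}.
\qed

\end{document}
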